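# Perturbations of Fully Convex Lagrangians that Preserve Recovery of the Initial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fully convex Hamilton–Jacobi theory, the initial cost can be recovered from the value function whenever no Hamiltonian trajectory escapes in finite time. We determine the finite convex functions $W(x)$ that can be added to every Lagrangian $\frac12|v|^2+U(x)$, with $U$ finite and convex, without destroying recovery or creating escape. In dimension $n\ge2$ they are exactly the globally Lipschitz ones. In dimension one they are exactly those with a quadratic majorant. For every other $W$, including $\varepsilon|x|^2$ in the plane, we construct a smooth convex $U$ that has no escaping trajectories, but for which adding $W$ makes two different initial costs indistinguishable.

## 1 Introduction

A convex initial cost $f$ on $\mathbb R^n$ and a jointly convex Lagrangian $L$ generate the value function

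$$V(\tau,\xi)=\inf\Big\{f(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt\ \Big|\ x(\tau)=\xi\Big\},\tag{1}$$

where $x$ ranges over absolutely continuous arcs. The *cancellation rule* holds for $L$ if $V(\tau,\cdot)$ determines $f$ among proper lsc convex functions. Goebel and Rockafellar [5] proved this rule, with an explicit recovery formula, when $L$ is *persistent*, that is, when no Hamiltonian trajectory escapes to infinity in finite time.

Theorem 4.3 of [5] obtains persistence for two kinds of state costs, each paired with suitable assumptions on the rest of the Hamiltonian. Those of the first kind have a subdifferential with bounded range, and those of the second kind have a quadratic majorant. We ask how far these results extend to perturbation theorems. If recovery is possible for $L$, for whatever reason, which convex state costs $W(x)$ can be added to $L$ without losing it?

We answer this completely for the Lagrangians

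$$L_U(x,v)=\tfrac12|v|^2+U(x),\qquad U\text{ finite and convex}.\tag{2}$$

Both conditions of [5] turn out to be exact, in different dimensions. For $n=1$, the functions $W$ that are safe for every $U$ are those with a quadratic majorant. For $n\ge2$ they are those with $\operatorname{rge}\partial W$ bounded, that is, the globally Lipschitz ones. In particular, the regularizing term $\varepsilon|x|^2$ can turn a persistent Lagrangian into one that violates the cancellation rule. The sufficiency of the Lipschitz condition extends beyond (2), to Lagrangians that are strongly convex in the control, with constraints allowed.

Reconstruction of initial data for a fixed Hamiltonian is studied in [2], [3], [4] and [6]. Misztela and Plaskacz [6] treat, among other cases, a class of concave-convex Hamiltonians. For (2), persistence is the completeness of Newton's equation $\ddot x\in\partial U(x)$. The criterion of Weinstein and Marsden [12] and its descendants, surveyed by Sánchez [11], bound the growth of the whole potential, and such bounds survive the addition of a quadratic. It is also classical that a sum of complete vector fields can be incomplete [11, Remark 5]. Our positive result imposes no growth bound on $U$. Our negative result must handle an arbitrary prescribed $W$, however slowly its gradient grows.

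Section 2 collects the background and two tests for recovery. Section 3 treats Lipschitz perturbations. Section 4 contains the main construction, and Section 5 settles dimension one and states the characterization.

## 2 Recovery and Hamiltonian trajectories

Initial costs are always proper, lsc and convex. We write $\mathbb B$ for the closed unit ball and $r_+=\max\{r,0\}$. All Lagrangians satisfy the conditions of [5], as (2) does.

**Assumption 2.1** (standing assumptions). *$L$ is proper, lsc and convex. For some constants $\rho,\alpha,\beta$ and some proper, coercive, nondecreasing $\theta$ on $[0,\infty)$, and for all $x,v$,*

$$\operatorname{dist}\big(0,\operatorname{dom}L(x,\cdot)\big)\le\rho(1+|x|),\qquad L(x,v)\ge\theta\big((|v|-\alpha|x|)_+\big)-\beta|x|.$$

The Hamiltonian $H(x,\cdot)=L(x,\cdot)^*$ is then finite and concave-convex. By [7, Theorem 37.5], its trajectories are the absolutely continuous pairs $(x,y)$ with

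$$(\dot y,y)\in\partial L(x,\dot x)\quad\text{a.e.}\tag{3}$$

The Hamiltonian inclusion has an outer semicontinuous, locally bounded right side with nonempty convex values. Hence trajectories exist locally and can be continued while they are bounded, and uniform limits of trajectories are trajectories [1]. Persistence means that every trajectory on a bounded interval $[0,T)$ is bounded.

The dualizing kernel $K(\tau,\xi,\eta)$ is the value (1) for $f=\langle\cdot,\eta\rangle$. We use the following results of Rockafellar and Wolenski [9], [10], for (a) and (b), and of Goebel and Rockafellar [5, Theorem 3.2], for (c).

**Theorem 2.2** (value functions and recovery).

*(a) $V(\tau,\cdot)$ is proper, lsc and convex, $K$ is finite, and $V(\tau,\xi)=\sup_\eta\{K(\tau,\xi,\eta)-f^*(\eta)\}$.*

*(b) The graph of $\partial V(\tau,\cdot)$ consists of the endpoints of the Hamiltonian trajectories on $[0,\tau]$ that start in the graph of $\partial f$.*

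*(c) If $L$ is persistent, then for all $f$, $\eta$ and $\tau>0$,*

$$f^*(\eta)=\sup_\xi\{K(\tau,\xi,\eta)-V(\tau,\xi)\}.\tag{4}$$

We say that $L$ *admits recovery* if (4) holds for all $f$, $\eta$ and $\tau>0$. This implies the cancellation rule. The maps $f\mapsto V(\tau,\cdot)$ form a semigroup, so they are injective either for every $\tau>0$ or for none.

The first test adapts the argument of [5, Example 3.5].

**Lemma 2.3** (escape from an open set). *If no Hamiltonian trajectory starting in some nonempty open set $Z$ exists on all of $[0,\tau]$, then the cancellation rule fails.*

**Proof.** Take $(x_0,y_0)\in Z$ and $f_1(x)=\langle y_0,x\rangle+\frac12|x-x_0|^2$. Let $f_2-f_1$ be a nonzero smooth function supported near $x_0$. If its support and its $C^2$ norm are small, then $f_2$ is convex and the graphs of $\nabla f_1$ and $\nabla f_2$ agree outside $Z$. By Theorem 2.2(b), the two value functions at time $\tau$ have the same subdifferential, so $V_2(\tau,\cdot)=V_1(\tau,\cdot)+c$ for a constant $c$. The distinct costs $f_1+c$ and $f_2$ violate the rule. □

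The second test uses the duality gap of a pair of arcs on $[0,\tau]$,

$$G_L(x,y)=\int_0^\tau\big[L(x,\dot x)+L^*(\dot y,y)-\langle x,\dot y\rangle-\langle\dot x,y\rangle\big]\,dt.$$

Here $L^*$ is the conjugate in both variables. The integrand is nonnegative, and it vanishes exactly when (3) holds.

**Lemma 2.4** (approximate trajectories). *$L$ admits recovery if and only if, for every $\tau>0$ and every $(\xi',\eta)$, the infimum of $G_L$ over pairs of arcs starting at $(\xi',\eta)$ is zero.*

**Proof.** Integrating Fenchel's inequality shows that, whenever $y(0)=\eta$,

$$K(\tau,\xi,\eta)\ge\langle\xi,y(\tau)\rangle-\int_0^\tau L^*(\dot y,y)\,dt.$$

Equality holds if $(\hat x,y)$ is a Hamiltonian trajectory with $\hat x(\tau)=\xi$. Such a trajectory exists by Theorem 2.2(b), because the finite convex function $K(\tau,\cdot,\eta)$ has a subgradient at $\xi$. The infimum in the statement therefore equals

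$$\inf_{x(0)=\xi'}\Big\{\langle\xi',\eta\rangle+\int_0^\tau L(x,\dot x)\,dt-K(\tau,x(\tau),\eta)\Big\}.$$

Formula (4) for the indicator of $\{\xi'\}$ says that this number is zero.

Conversely, suppose it is always zero. Since $V(\tau,x(\tau))\le f(\xi')+\int_0^\tau L(x,\dot x)\,dt$, the right side of (4) is at least $\langle\xi',\eta\rangle-f(\xi')$ for every $\xi'$, hence at least $f^*(\eta)$. Theorem 2.2(a) gives the opposite inequality. □

## 3 Lipschitz perturbations

**Assumption 3.1** (strong convexity in the control). *For some $\sigma>0$ and some matrix $A$, the function $L(x,v)-\frac\sigma2|v-Ax|^2$ is convex.*

This holds for (2). It also holds for Lagrangians arising from dynamics $\dot x=Ax+Bu$, a convex control set, and a cost $l(x,u)$ for which $l(x,u)-\varepsilon|u|^2$ is convex for some $\varepsilon>0$.

Part (a) below is a shadowing argument based on Rockafellar's monotonicity property of Hamiltonian trajectories [8]. Part (b) is a splitting argument.

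**Theorem 3.2** (stability). *Let $L$ satisfy Assumptions 2.1 and 3.1, and let $W(x)$ be convex and globally Lipschitz.*

*(a) $L$ is persistent if and only if $L+W$ is.*

*(b) If $L$ admits recovery, then so does $L+W$.*

**Proof.** Let $\kappa$ be the Lipschitz constant. Note that $L+W$ satisfies both assumptions and that $\partial(L+W)=\partial L+\partial W\times\{0\}$.

(a) Let $\{L_0,L_1\}=\{L,L+W\}$, with $L_0$ persistent, and let $(x,y)$ be an $L_1$-trajectory on a bounded interval $[0,T)$. Let $V$ be the value function for $L_0$ and the initial cost $\langle y(0),\cdot\rangle+\frac12|\cdot-x(0)|^2$.

Fix $t<T$. By Moreau's theorem [7, Theorem 31.5], some $(\xi,\eta)$ in the graph of $\partial V(t,\cdot)$ has $\xi+\eta=x(t)+y(t)$. Theorem 2.2(b) then provides an $L_0$-trajectory $(x+u,y+z)$ on $[0,t]$ with

$$z(0)=u(0),\qquad z(t)=-u(t).$$

By (3) and Assumption 3.1, $\frac d{ds}\langle u,z\rangle\ge\sigma|\dot u-Au|^2-\kappa|u|$. Hence

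$$|u(0)|^2+|u(t)|^2+\sigma\int_0^t|\dot u-Au|^2\,ds\le\kappa T\|u\|_\infty.$$

By variation of constants, the left side dominates a fixed positive multiple of $\|u\|_\infty^2$. Thus $\|u\|_\infty$ is bounded independently of $t$. So $(x(t),y(t))$ lies within a fixed distance of a point that the $L_0$-system reaches from a fixed compact set in time at most $T$.

These reachable points form a bounded set. Otherwise we could take trajectories reaching arbitrarily far, stop them on the spheres of large integer radius, and apply the Arzelà–Ascoli theorem diagonally. The limit would be an $L_0$-trajectory escaping by time $T$. Therefore $(x,y)$ is bounded.

(b) Given arcs $(x,y)$ on $[0,\delta]$, with $\delta\le1$ and $G_L(x,y)<\infty$, select a measurable $p(t)\in\partial W(x(t))$ and solve $\dot e=-A^*e+p$, $e(0)=0$. We claim that

$$G_{L+W}(x,y+e)\le2G_L(x,y)+\frac1\sigma\int_0^\delta|e|^2\,dt.\tag{5}$$

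At a fixed time put $\psi=L-\langle(\dot y,y),\cdot\rangle$. The integrand of $G_L$ is $g=\psi(x,\dot x)-\inf\psi$. For any $(x',v')$ put $\Delta=v'-\dot x-A(x'-x)$. Assumption 3.1, applied at the midpoint, gives $\psi(x,\dot x)+\psi(x',v')\ge2\inf\psi+\frac\sigma4|\Delta|^2$. Consequently

$$\psi(x,\dot x)-\psi(x',v')+\langle e,\Delta\rangle+\big[W(x)-W(x')+\langle p,x'-x\rangle\big]\le2g+\frac{|e|^2}\sigma,$$

since the bracket is nonpositive. The supremum of the left side over $(x',v')$ is the integrand of $G_{L+W}(x,y+e)$. This proves (5).

By (5) and Lemma 2.4, every point is the initial point of a pair on $[0,\delta]$ with $G_{L+W}\le C\delta^3$, where $C$ depends only on $A,\sigma,\kappa$. Concatenating $k$ such pairs with $\delta=\tau/k$ gives a gap of at most $C\tau^3/k^2$ on $[0,\tau]$. Lemma 2.4 completes the proof. □

## 4 Loss of cancellation under all other perturbations

In this section $n\ge2$, and $W$ is finite, convex and not globally Lipschitz. By Theorem 3.2(a), an affine term can be moved from $W$ to $U$, so we assume $W\ge0=W(0)$. Put $M(r)=\max_{r\mathbb B}W$. The ratio $M(r)/r$ is nondecreasing. It tends to $\infty$, since otherwise $W$ would be Lipschitz.

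For a finite convex $P$, a *$P$-trajectory* is a solution of $\ddot x\in\partial P(x)$. The pairs $(x,\dot x)$ are the Hamiltonian trajectories of $L_P$. The energy $\frac12|\dot x|^2-P(x)$ is constant along them, so a trajectory can be continued as long as $x$ is bounded.

The construction uses the vectors and matrices

$$d=e_1+e_2,\qquad \ell=(\sinh1)e_1-e_2,\qquad S(u)=\operatorname{diag}(u,\sinh u,u,\dots,u),$$

and the curve

$$\gamma(s)=\mu\int_0^sS(u)d\,du=\mu\big(\tfrac12s^2,\ \cosh s-1,\ 0,\dots,0\big).$$

Here $\mu>0$ is chosen so that $\nu=\gamma(1)$ is a unit vector. We have $|d|,|\ell|\in(1,2)$, $\langle\ell,d\rangle>0$ and $\gamma''=\mu d+\gamma_2e_2$. Since $\langle\ell,\gamma'(s)\rangle=\mu(s\sinh1-\sinh s)$, the function $\langle\ell,\gamma\rangle$ increases strictly on $[0,1]$ to its maximum $h=\langle\ell,\nu\rangle>0$.

The plan is as follows. A steep potential launches trajectories along a large copy $R\gamma$ of the curve. Without $W$, they pass the tangent hyperplane $\langle\ell,x\rangle=hR$ by at most a constant. With $W$, they pass it by more. Just beyond the hyperplane we place a steep ramp, which only the perturbed trajectories feel and which sends them quickly to the next launch.

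Fix a $C^\infty$ convex function $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[1,\infty)$. Then $(r-1)_+\le\varphi(r)\le r_+$. We use the following observation twice, for functions $g$ with Lipschitz derivative:

$$g(0)\ge1,\quad g'(0)\ge0,\quad g''\ge0\text{ a.e. where }\varphi'(g)>\tfrac12\qquad\Longrightarrow\qquad g\ge1.\tag{6}$$

Indeed, $g$ is nondecreasing on the maximal initial interval where $\varphi'(g)>\frac12$, so that interval is the whole domain.

For $N\ge1$, $\lambda\ge1$ and $R>0$, consider the equation

$$\ddot x=a\varphi'(\langle d,x\rangle-b)\,d+q(x_2)e_2+w(t),\qquad a=\mu R\lambda^2,\tag{7}$$

where $b$ is real, $q$ is continuous, $w$ is measurable, and

$$\lambda^2(r-N)_+\le q(r)\le\lambda^2r_+,\qquad|w|\le N.\tag{8}$$

**Lemma 4.1** (barrier). *There is $C>0$, depending only on $N$, such that every solution of (7) with $|x(0)|,|\dot x(0)|\le N$ satisfies $\langle\ell,x(t)\rangle<hR+C$ for $0\le t\le N$.*

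**Proof.** Put $\theta(t)=\varphi'(\langle d,x(t)\rangle-b)\in[0,1]$. Let $\chi$ equal $1$ on $[0,1/\lambda]$ and $0$ afterwards, and let $k''=\lambda^2\chi k$, $k(0)=0$, $k'(0)=1$. Thus $k(u)=\lambda^{-1}\sinh\lambda u$ up to $1/\lambda$, and $k$ is affine with slope $\cosh1$ afterwards. Integration by parts gives

$$x_2(t)=k'(t)x_2(0)+k(t)\dot x_2(0)+\int_0^tk(u)\big[\ddot x_2(t-u)-\lambda^2\chi(u)x_2(t-u)\big]\,du.$$

By (8), $q(r)-\lambda^2\chi r\ge-N\lambda^2\chi$. Also $0\le k'\le2$ and $\int\lambda^2\chi k\le1$. Hence, with $C'$ depending only on $N$,

$$x_2(t)\ge a\int_0^tk(u)\theta(t-u)\,du-C',\qquad x_1(t)\le a\int_0^tu\,\theta(t-u)\,du+C'.$$

The function $u\sinh1-k(u)$ is positive exactly on $(0,1/\lambda)$. Therefore

$$\langle\ell,x(t)\rangle\le a\int_0^{1/\lambda}\big(u\sinh1-k(u)\big)\,du+3C'=hR+3C'.\qquad\square$$

**Lemma 4.2** (choice of scales). *After an orthogonal change of variables in $W$, there are $R_j\to\infty$ and $\lambda_j\to\infty$ such that the functions $W_j(X)=W(R_jX)/(R_j\lambda_j)^2$ satisfy one of the following.*

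*(a) There are $\varepsilon_j\to0$, with $\varepsilon_jR_j\to\infty$, such that $W_j/\varepsilon_j$ converges uniformly on a neighborhood of $\mathbb B$ to a convex function $W_\infty$. This function is differentiable at $\gamma(s)$ for almost every $s\in(0,1)$, and*

$$J=\int_0^1\langle S(1-s)\ell,\nabla W_\infty(\gamma(s))\rangle\,ds>0.$$

*(b) $W_j\to0$ uniformly on $\mathbb B$, and $W_j\to\infty$ uniformly on compact subsets of $\{\langle\nu,X\rangle>1\}$.*

**Proof.** Suppose first that $M(\kappa R_j)/M(R_j)$ is bounded for some $\kappa>1$ and some $R_j\to\infty$. By [7, Theorem 10.9], a subsequence of $W(R_j\,\cdot)/M(R_j)$ converges locally uniformly in the interior of $\kappa\mathbb B$. The limit $W_\infty$ is convex and nonnegative, vanishes at $0$, and has maximum $1$ on $\mathbb B$. Put

$$D_j=\min\{M(R_j)/R_j,\ R_j\}^{1/2},\qquad\lambda_j^2=\frac{M(R_j)}{R_jD_j},\qquad\varepsilon_j=\frac{D_j}{R_j}.$$

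Then $\lambda_j\to\infty$, $\varepsilon_j\to0$, $\varepsilon_jR_j\to\infty$ and $W_j/\varepsilon_j\to W_\infty$.

We choose the coordinates by averaging. For an orthogonal matrix $O$, let $J(O)$ be the integral $J$ with $W_\infty\circ O$ in place of $W_\infty$. The function $|\gamma|$ has positive derivative on $(0,1)$, and $W_\infty$ is differentiable almost everywhere. So $W_\infty$ is differentiable at $O\gamma(s)$ for almost every pair $(O,s)$, with Haar probability measure on the orthogonal group.

The average of $O^*\nabla W_\infty(O\gamma(s))$ over $O$ is fixed by every orthogonal map that fixes $\gamma(s)$. It therefore equals $g(s)\gamma(s)$ for a scalar $g(s)$. Since $\langle\nabla W_\infty(X),X\rangle\ge W_\infty(X)$, we have $g\ge0$, and $g>0$ almost everywhere near $s=1$. Moreover, with $\zeta(u)=(\sinh u)/u$,

$$\langle S(1-s)\ell,\gamma(s)\rangle=\tfrac\mu2s^2(1-s)\big[\zeta(1)-\zeta(1-s)\zeta(s/2)^2\big]>0\qquad(0<s<1).$$

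The inequality holds because $\log\zeta$ vanishes at $0$ and has second derivative $u^{-2}-\sinh^{-2}u>0$, so it is strictly superadditive. Thus $J(O)$ has positive average, and a suitable $O$ gives (a).

In the remaining case, $M(\kappa r)/M(r)\to\infty$ for every $\kappa>1$. In particular $M(r)/r^2\to\infty$. Choose $\kappa_j\downarrow1$ and $R_j\to\infty$ with $M(\kappa_jR_j)/M(R_j)\to\infty$, and define $\lambda_j$ by

$$(R_j\lambda_j)^2=\sqrt{M(R_j)M(\kappa_jR_j)}.$$

Then $\lambda_j\to\infty$, and $W_j\to0$ uniformly on $\mathbb B$.

Let $X_j$, with $|X_j|=\kappa_j$, maximize $W_j$ on $\kappa_j\mathbb B$. Every subgradient of $W_j$ at $X_j$ is a nonnegative multiple of $X_j$. Hence $W_j\ge W_j(X_j)$ on the half-space $\langle X-X_j,X_j\rangle\ge0$, and $W_j(X_j)\to\infty$. Pass to a subsequence along which $X_j$ converges, and rotate the limit to $\nu$. This gives (b). □

The kinetic term in (2) is invariant under orthogonal maps, so we keep these coordinates from now on.

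**Lemma 4.3** (crossing the barrier). *Fix $N\ge1$ and $C>0$. For all large $j$ the following holds with $R=R_j$, $\lambda=\lambda_j$ and $c=hR+C$, uniformly in $m\ge0$ and in $b,q,w$ subject to (8).*

*Let $x$ solve on $[0,T]$ the equation obtained from (7) by adding*

$$m\varphi'(\langle\ell,x\rangle-c)\,\ell+p(t),\qquad p(t)\in\partial W(x(t)),$$

*to its right side. Suppose that*

$$|x(0)|\le N,\quad\langle d,x(0)\rangle=b+1,\quad|\dot x(0)-\beta d|\le N\ \text{ for some }\beta\in[0,N+\sqrt a],\tag{9}$$

*and that $\langle\ell,x\rangle\le c+1$ on $[0,T]$. Then $T\le2/\lambda$ and $|x|\le2R$ on $[0,T]$.*

**Proof.** Suppose there are counterexamples for infinitely many $j$. All limits below are taken along these $j$, and the constants in $O(\cdot)$ do not depend on $j$. Put $X(s)=x(s/\lambda)/R$, and stop this arc when $s=2$ or $|X|=2$, whichever comes first. Then

$$X''=\mu\theta d+(X_2)_+e_2+\alpha\ell+\pi+O(1/R),\qquad\langle\ell,X\rangle\le h+\frac{C+1}R.\tag{10}$$

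Here $\theta=\varphi'(\langle d,x\rangle-b)$, $\pi\in\partial W_j(X)$, and $\alpha\ge0$ vanishes when $\langle\ell,X\rangle\le h$. Initially $X(0)=O(1/R)$ and $X'(0)=\hat\beta d+O(1/R)$, with $0\le\hat\beta\to0$.

On any initial interval where $\pi=o(1)$ uniformly, we have $\langle d,X''\rangle\ge2\mu\theta-o(1)$, so $\theta\equiv1$ by (6). If also $X_2\ge-O(1/R)$ there, variation of constants yields

$$X(s)=\gamma(s)+\hat\beta S(s)d+\int_0^sS(s-u)\pi(u)\,du+Y(s)+O(1/R),\tag{11}$$

where $Y(s)=\int_0^s\alpha(u)S(s-u)\ell\,du$. The error bound holds in the $C^1$ norm.

*The motion before the tangency.* Fix $s_0<1$ and $r\in(|\gamma(s_0)|,1)$. In both cases of Lemma 4.2, the subgradients of $W_j$ tend to zero uniformly on $r\mathbb B$. As long as $|X|\le r$ and $\langle\ell,X\rangle\le h$, we therefore have $\alpha=0$, $\theta=1$ and $X_2''>0$. The last fact gives $X_2\ge-O(1/R)$, so (11) applies with $Y=0$. On $[0,s_0]$ the curve $\gamma$ satisfies both restrictions strictly. Hence, for large $j$, all of this holds throughout $[0,s_0]$, and

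$$X\to\gamma\quad\text{in }C^1[0,s_0]\text{ for every }s_0<1.\tag{12}$$

*Case (a).* Choose $0<\omega<\gamma_2(1/2)$ so small that the subgradients of $W_j/\varepsilon_j$ are uniformly bounded on $(1+\omega)\mathbb B$. Consider the maximal initial subinterval of $[0,1]$ on which $|X-\gamma|\le\omega$. On it, $X_2\ge-O(1/R)$ for $s\le\frac12$ and $X_2>0$ for $s\ge\frac12$. So (11) holds there.

For $0\le u\le1$ the diagonal entries of $S(u)$ lie in $[u,2u]$, which gives $|Y|\le2\langle\ell,Y\rangle$. For fixed $s_0<1$ and large $j$, $Y$ vanishes on $[0,s_0]$. For $s\ge s_0$, (10) and (11) give

$$\langle\ell,Y(s)\rangle\le h-\langle\ell,\gamma(s_0)\rangle+o(1).$$

Letting $s_0\to1$, we see that $Y\to0$ uniformly. So the subinterval is all of $[0,1]$ for large $j$, and $X\to\gamma$ uniformly on it.

By convergence of subgradients [7, Theorem 24.5], $\pi(s)/\varepsilon_j\to\nabla W_\infty(\gamma(s))$ boundedly and almost everywhere. Since $\langle\ell,S(1)d\rangle=0$ and $\langle\ell,Y\rangle\ge0$, formula (11) gives

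$$\langle\ell,X(1)\rangle\ge h+\varepsilon_j(J-o(1))-O(1/R).$$

This contradicts (10), because $\varepsilon_jR\to\infty$.

*Case (b).* For large $j$ we have $W_j\le1$ on $\mathbb B$. Together with $W_j\ge0=W_j(0)$, the subgradient inequality gives

$$|\pi|\le1+\langle\pi,X\rangle,\qquad\langle\pi,X\rangle\ge W_j(X).\tag{13}$$

If $|X-\nu|\le\omega$ and $|\pi|\ge1/\omega$, the first inequality yields $\langle\pi,\nu\rangle\ge(1-2\omega)|\pi|$. Fix $\omega\in(0,1)$ so small that this implies $\langle\ell,\pi\rangle\ge\frac h2|\pi|$. Put $F=|\pi|+\alpha|\ell|$. Since $h\le|\ell|$, while $|X-\nu|\le\omega$ we have

$$\langle\ell,X''\rangle\ge\tfrac h2F-O(1),\qquad|X''|\le F+O(1).\tag{14}$$

Take a small $\delta>0$, and for $|s-1|\le\delta$ put $I(s)=\int_{1-\delta}^s(s-u)F(u)\,du$. On this interval the tangent line to $\gamma$ at $1-\delta$ is within $O(\delta^2)$ of $\gamma(s)$, and $\langle\ell,\gamma(s)\rangle=h-O(\delta^2)$. Integrate (14) twice from $1-\delta$, using (12) and the constraint in (10). As long as $|X-\nu|\le\omega$, we obtain in turn

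$$I(s)\le O(\delta^2)+o(1),\qquad|X(s)-\gamma(s)|\le O(\delta^2)+o(1).$$

For small fixed $\delta$ and large $j$, the second bound keeps $X$ in the interior of $\nu+\omega\mathbb B$. So both bounds hold up to $s=1+\delta$.

Since $\langle\nu,\gamma'(1)\rangle>0$, for small $\delta$ the second bound also places $X(s)$, for $1+\delta/2\le s\le1+\delta$, in a fixed compact subset of $\{\langle\nu,X\rangle>1\}$. There $|\pi|\to\infty$ uniformly, by (13). Thus $I(1+\delta)\to\infty$, contradicting the first bound. □

**Lemma 4.4** (restart). *Let $P$ be finite and convex, let $N,b,\delta>0$, and let $c$ be real. There are $m,\rho>0$ with the following property, for every $a\ge0$. Let $x$ be a trajectory on $[0,T]$ of*

$$P+m\varphi(\langle\ell,\cdot\rangle-c)+a\varphi(\langle d,\cdot\rangle-b)$$

*with $|x(0)|\le N$, $\langle\ell,x(0)\rangle\ge c+1$, $\langle\ell,\dot x(0)\rangle\ge0$ and $\operatorname{dist}(\dot x(0),\mathbb R\ell)\le N$. If $\langle d,x\rangle\le b+1$ on $[0,T]$, then $T\le\delta$ and $|x|\le\rho$ on $[0,T]$.*

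**Proof.** Integrating the equation twice gives

$$x(t)=x(0)+\alpha(t)\ell+\beta(t)d+E(t),\qquad\alpha,\beta\ge0,$$

where $E(0)=0$, $|\dot E(0)|\le N$ and $\ddot E\in\partial P(x)$. Whenever $|E|\le1$, the constraint gives

$$\alpha\langle\ell,d\rangle+2\beta\le b+1+2(N+1),\tag{15}$$

and hence $|x|<\rho$ for some $\rho$ depending only on $N$ and $b$.

Let $N_1$ bound the subgradients of $P$ on $\rho\mathbb B$, and take $0<\delta'\le\delta$ with $N\delta'+N_1\delta'^2\le1$. By continuity, $|E|\le1$ and $|x|<\rho$ up to time $\min\{T,\delta'\}$. If $m>2N_1$, then (6) shows that $\langle\ell,x\rangle\ge c+1$ on that interval, so $\alpha(t)\ge mt^2/2$. For large $m$, (15) forces $T<\delta'$. □

**Theorem 4.5** (loss of cancellation). *Let $n\ge2$, and let $W$ be finite, convex and not globally Lipschitz. There are a $C^\infty$ convex function $U$ and an open ball $Z\subset\mathbb R^n\times\mathbb R^n$ such that $L_U$ is persistent, but no $(U+W)$-trajectory with initial state in $Z$ exists on all of $[0,1]$. In particular, the cancellation rule fails for $L_{U+W}$.*

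**Proof.** Let $\Phi(r)=\int_0^r\varphi$. We construct

$$U=E_0+\sum_{k\ge1}(D_k+Q_k+E_k)$$

from the smooth, convex, nonnegative functions

$$D_k=a_k\varphi(\langle d,x\rangle-b_k),\quad Q_k=(\Lambda_k^2-\Lambda_{k-1}^2)\Phi(x_2-b_k'),\quad E_k=m_k\varphi(\langle\ell,x\rangle-c_k),$$

where $0=\Lambda_0<\Lambda_1<\cdots$. Let $P_k$ be the sum of the terms preceding $E_k$, so that $P_0=0$.

We repeatedly use the following fact. If two potentials agree on an open set, then a trajectory of one, up to its first exit from that set, can be continued to a maximal trajectory of the other. So a statement that confines all trajectories to a compact subset of that set, until a given event, transfers between the two potentials.

Let $Z$ be a ball about $(\ell,\ell)$ so small that $\langle\ell,x\rangle\ge1$ and $\langle\ell,v\rangle\ge0$ for $(x,v)\in Z$. We choose $P_k$, $c_k$ and radii $r_k$ inductively, with two properties.

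* **(I$_k$)** For every $m\ge0$, each maximal trajectory of $P_k+m\varphi(\langle\ell,\cdot\rangle-c_k)+W$ from $Z$ has a time $t\le1-2^{-k}$ such that $\langle\ell,x(t)\rangle\ge c_k+1$, $\langle\ell,\dot x(t)\rangle\ge0$, and $|x|\le r_k$ on $[0,t]$.
* **(II$_k$)** If $k\ge1$, each $P_k$-trajectory with $|x(0)|,|\dot x(0)|\le k$ satisfies $|x|\le r_k$ and $\langle\ell,x\rangle<c_k$ on $[0,k]$.

For $k=0$, take $c_0=0$, $t=0$, and $r_0$ large. Suppose that stage $k$ is complete.

*Choice of $b_{k+1}$ and $m_k$.* At the time given by (I$_k$), the component of $\dot x$ orthogonal to $\ell$ is bounded independently of $m$. Indeed, its derivative comes only from $\partial(P_k+W)$ on $r_k\mathbb B$. Set $b_{k+1}=2(r_k+1)$. Lemma 4.4, with $P=P_k+W$ and $\delta=2^{-k-2}$, provides $m_k$ and a radius $\rho$, which we take at least $r_k$.

It follows that, for every $a\ge0$, each maximal trajectory of

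$$P_k+E_k+a\varphi(\langle d,\cdot\rangle-b_{k+1})+W$$

from $Z$ reaches $\langle d,x\rangle=b_{k+1}+1$ without leaving $\rho\mathbb B$. It first does so at a time $t'\le1-2^{-k}+2^{-k-2}$.

At $t'$ we have $\langle d,\dot x\rangle\ge0$, and the component of $\dot x$ orthogonal to $d$ is bounded independently of $a$. Conservation of energy gives $|\dot x(t')|^2\le2a+\text{const}$. So the state at $t'$ satisfies (9), with $N$ independent of $a$.

*Choice of the other parameters.* Set $b_{k+1}'=\rho+1$. Enlarge $N$ so that it exceeds $k+1$, all the numbers $b_i'+1$ with $i\le k+1$, and the Lipschitz constant of $E_0+\sum_{1\le i\le k}(D_i+E_i)$. Let $C$ be given by Lemma 4.1.

Choose $j$ so large that Lemma 4.3 applies, $\lambda_j>\max\{\Lambda_k,2^{k+3}\}$, and $hR_j\ge2(\rho+1)$. Put

$$\Lambda_{k+1}=\lambda_j,\qquad a_{k+1}=\mu R_j\lambda_j^2,\qquad c_{k+1}=hR_j+C.$$

Every $P_{k+1}$-trajectory now solves an equation of the form (7), (8). Here $w$ collects the gradients of the earlier terms $D_i$ and $E_i$, and

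$$q(r)=\sum_{i=1}^{k+1}(\Lambda_i^2-\Lambda_{i-1}^2)\varphi(r-b_i').$$

*Verification of the two properties.* Lemma 4.1 gives the bound on $\langle\ell,x\rangle$ in (II$_{k+1}$). Since $\nabla P_{k+1}$ has linear growth, the bound on $|x|$ holds for some $r_{k+1}\ge\max\{\rho+1,2R_j\}$.

For (I$_{k+1}$), note that $Q_{k+1}$ and $\varphi(\langle\ell,\cdot\rangle-c_{k+1})$ vanish on $(\rho+1)\mathbb B$. So they do not affect the motion up to $t'$. By Lemma 4.3, the trajectory then reaches $\langle\ell,x\rangle=c_{k+1}+1$ within a further time $2/\lambda_j\le2^{-k-2}$, without leaving $2R_j\mathbb B$. At the first such time, $\langle\ell,\dot x\rangle\ge0$. This completes the induction.

*Conclusion.* All terms after $E_k$ vanish on $(r_k+1)\mathbb B$, and $r_k\to\infty$. So the sum is locally finite, and $U$ is smooth and convex.

On the open set $\{|x|<r_k+1,\ \langle\ell,x\rangle<c_k\}$ we have $U=P_k$. By (II$_k$), the $U$-trajectories with $|x(0)|,|\dot x(0)|\le k$ are bounded on $[0,k]$. As $k$ is arbitrary, $L_U$ is persistent.

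On $(r_k+1)\mathbb B$ we have $U=P_k+E_k$. By (I$_k$), every maximal $(U+W)$-trajectory from $Z$ reaches $\langle\ell,x\rangle\ge c_k$ before time $1$. This holds for all $k$, and $c_k\to\infty$, so the trajectory does not exist on all of $[0,1]$. Lemma 2.3 gives the last assertion. □

## 5 Characterization of the safe perturbations

The construction above needs room for the curve $\gamma$ to bend. On the line, conservation of energy decides the matter, and the threshold is higher.

**Lemma 5.1** (dimension one). *Let $n=1$, and let $U$ and $W$ denote finite convex functions.*

*(a) For $L_U$, persistence, recovery and the cancellation rule are equivalent.*

*(b) If $W$ has a quadratic majorant and $L_U$ is persistent, then $L_{U+W}$ is persistent.*

*(c) If $W$ has no quadratic majorant, there is a $C^\infty$ convex $U$ such that $L_U$ is persistent and $L_{U+W}$ is not.*

**Proof.** (a) Put $I_\pm(U)=\int_0^\infty(1+U(\pm r)_+)^{-1/2}\,dr$. Along a trajectory, $|\dot x|$ is at most a constant times $(1+U(x)_+)^{1/2}$. So $L_U$ is persistent if both integrals diverge.

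If $I_+(U)<\infty$, then $U\ge0$ on some half-line $[r_0,\infty)$. Every trajectory with $x(0)>r_0$, $\dot x(0)>0$ and energy greater than $1$ satisfies $\dot x\ge(1+U(x))^{1/2}$. Taking $r_0\ge0$, it escapes within time $I_+(U)$, so cancellation fails by Lemma 2.3. The case $I_-(U)<\infty$ is symmetric. With Theorem 2.2(c), this proves (a).

In (b) and (c), Theorem 3.2(a) allows us to assume that the given functions are nonnegative and vanish at $0$.

(b) By Cauchy condensation, $I_+(U)=\infty$ if and only if the numbers $u_k=2^k(1+U(2^k))^{-1/2}$ have a divergent sum. The corresponding numbers for $U+W$ are at least a fixed positive multiple of $\min\{u_k,1\}$, so their sum also diverges. The same argument applies to $I_-$.

(c) After a reflection, $\limsup_{r\to\infty}W(r)/r^2=\infty$. Start with $b_1=0$. Given $b_k$, choose $R_k>b_k+1$ with

$$2\cdot4^kR_k+1\le2^{-k}\sqrt{W(R_k)},$$

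and put $a_k=4^kR_k$ and $b_{k+1}=2a_k$. Let $U(x)=\sum_ka_k\varphi(x-b_k)$.

Since $\sum_{i\le k}a_i\le2a_k$, we have $U\le4a_k^2$ on $[a_k,2a_k]$. These intervals are disjoint, and each contributes at least $\frac13$ to $I_+(U)$. Also $U=0$ on the negative axis. So $L_U$ is persistent. On the other hand, splitting the following integral at $R_k$ gives

$$\int_{b_k+1}^{b_{k+1}+1}\frac{dr}{\sqrt{1+U+W}}\le2\sqrt{\frac{R_k}{a_k}}+\frac{b_{k+1}+1}{\sqrt{W(R_k)}}\le3\cdot2^{-k}.$$

Hence $I_+(U+W)<\infty$. □

**Theorem 5.2** (perturbations that preserve recovery). *For a finite convex function $W$ on $\mathbb R^n$, the following are equivalent:*

*(a) For every finite convex $U$ such that $L_U$ is persistent, $L_{U+W}$ is persistent.*

*(b) For every finite convex $U$ such that $L_U$ admits recovery, $L_{U+W}$ admits recovery.*

*(c) For every $C^\infty$ convex $U$ such that $L_U$ is persistent, the cancellation rule holds for $L_{U+W}$.*

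*(d) Either $n\ge2$ and $\operatorname{rge}\partial W$ is bounded, or $n=1$ and $W$ has a quadratic majorant.*

**Proof.** Theorem 3.2 and Lemma 5.1(a), (b) show that (d) implies (a) and (b). Each of these implies (c), by Theorem 2.2(c). Finally, (c) implies (d), by Theorem 4.5 and Lemma 5.1(a), (c). □

For $n\ge2$, the Lipschitz condition in Theorem 3.2 therefore cannot be relaxed to admit even one further finite convex function $W$. We do not know whether that theorem remains true without Assumption 3.1.
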